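\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\vecto}{vec}

\title{A Reflection Argument for Multivariate Online Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the regret bound of Hihat, Garrigos, Fermanian and Bussy for MultiVAW, the Vovk-Azoury-Warmuth algorithm with vector responses and non-decreasing regularization. We use a single property of the algorithm: its objective is symmetric about its minimizer. Together with the inequality $\cosh u\leq e^{u^2/2}$, this symmetry shows that a Gaussian integral is non-increasing in time, and the bound follows by comparing its first and last values. The assumptions and constants are unchanged, and no matrix inverse, trace inequality or mixability result is needed.
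\end{abstract}

\section{Introduction}

Least-squares regression is usually performed once all the data have been collected. In its online version, the learner must instead predict each response before seeing it, and is compared afterwards with the best fixed linear predictor. For scalar responses, the Vovk-Azoury-Warmuth (VAW) algorithm \citep{vovk2001,azoury2001} keeps the excess loss logarithmic in time, without any stochastic assumption.

In many applications the response is a vector whose components are tied together, such as sales recorded both by product and by category. Motivated by these \emph{hierarchical} forecasting problems, \citet{hihat2024} studied MultiVAW, a version of VAW with vector responses and time-varying regularization. Their main theorem bounds its regret by a penalty on the competitor plus the logarithm of a ratio of two determinants.

However, the known routes to bounds of this kind are less direct than the statement. One of them first bounds the regret by a sum of quadratic forms in inverse Gram matrices, and then needs a separate matrix argument to control that sum. The other produces the determinants at once as Gaussian integrals, but rests on the mixability of the square loss and on a computation identifying the resulting forecaster with VAW. Both are reviewed in Section~\ref{problem_sec}.

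We keep the Gaussian integrals of the second route and replace the rest by a reflection: each competitor $\theta_t+h$ is paired with its mirror image $\theta_t-h$ about the current iterate. Section~\ref{multivaw_sec} states the theorem and compares this argument with the earlier ones, and Section~\ref{ohf_sec} records a consequence for hierarchical forecasting. The appendix contains the proofs, and that of the main theorem takes less than a page.

\paragraph{Notations.}
We set $[T]=\{1,\dots,T\}$. For symmetric matrices, $A\succeq B$ (resp.\ $A\succ B$) means that $A-B$ is positive semi-definite (resp.\ definite), and $\lambda_i(A)$ is the $i$-th largest eigenvalue of $A$. The Euclidean and Frobenius norms are $\norm{\cdot}_2$ and $\norm{\cdot}_F$, and $\norm{\theta}_A^2=\theta^\top A\theta$. The symbols $\otimes$ and $\vecto$ stand for the Kronecker product and column-wise vectorization. Integrals are taken over $\R^d$ with respect to the Lebesgue measure.

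\section{Problem Statement}
\label{problem_sec}

\subsection{Multivariate Online Linear Regression}

We work in the protocol of \citet{hihat2024}. At each time step $t\in[T]$, the learner:
\begin{enumerate}
    \item observes features $X_t\in\R^{n_t\times d}$;
    \item selects $\theta_t\in\R^d$, which gives the prediction $\hat y_t=X_t\theta_t$;
    \item observes the response $y_t\in\R^{n_t}$ and pays $\norm{\hat y_t-y_t}_2^2$.
\end{enumerate}
The data are arbitrary. The \emph{regret} after $t$ steps against a \emph{competitor} $\theta\in\R^d$ is
\begin{equation*}
    R_t(\theta)=\sum_{s=1}^t\norm{\hat y_s-y_s}_2^2-\sum_{s=1}^t\norm{X_s\theta-y_s}_2^2 .
\end{equation*}
Given symmetric \emph{regularization} matrices $\Lambda_t\succ0$ of size $d\times d$, we also write
\begin{equation}
    \label{gram_eq}
    A_t=\Lambda_t+\sum_{s=1}^tX_s^\top X_s
    \quad\text{and}\quad
    \bar y=\max_{t\in[T]}\norm{y_t}_2 .
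\end{equation}
The classical setting of VAW is $n_t=1$ and $\Lambda_t=\lambda I_d$.

\subsection{Existing Proofs and Results}
\label{existing_sec}

Most analyses of VAW are algebraic \citep{azoury2001,cesa2006,gaillard2019}, and so is the one in Appendix C.1 of \citet{hihat2024}. They have two stages. In the first, a telescoping argument yields
\begin{equation}
    \label{leverage_eq}
    R_T(\theta)\leq\norm{\theta}_{\Lambda_T}^2+\sum_{t=1}^Ty_t^\top X_tA_t^{-1}X_t^\top y_t .
\end{equation}
In the second, known as the elliptical potential argument, each summand is bounded by $\bar y^2\tr(A_t^{-1}X_t^\top X_t)$. These traces are turned into another telescoping sum by the inequality
\begin{equation}
    \label{hazan_eq}
    \tr\big(A^{-1}(A-B)\big)\leq\log\frac{\det A}{\det B},\qquad A\succeq B\succ0,
\end{equation}
of \citet[Lemma 12]{hazan2007}, or by its rank-one counterpart when responses are scalar.

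The shortest version of this route that we know is due to \citet{orabona2015}. They move the quadratic part of each loss into the regularizer, which leaves a linear loss, and obtain \eqref{leverage_eq} from Fenchel duality (see also \citealp[Section 7.11]{orabona2019}). \citet[Appendix D.3]{foster2020} carried this argument over to vector responses, and it adapts readily to non-decreasing regularization. It shortens the first stage and leaves the second in place. The reduction to such a sum remains the standard one in recent work \citep[Section 4.1]{chen2026}.

The work closest to ours is the original derivation of \citet{vovk2001}, for scalar responses and fixed regularization. It follows the integral of exponential weights over all competitors, and shows that the learner keeps up with this integral in three steps. First, the square loss is proved to be \emph{mixable} on the two outcomes $\pm\bar y$. Second, this is extended to the interval between them. Third, the forecast that mixability provides is computed from a ratio of two Gaussian integrals, and turns out to be that of VAW. For responses in a simplex, \citet{zhdanov2010} followed the same plan, with a different mixability result and a different resulting algorithm.

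\section{The MultiVAW Algorithm}
\label{multivaw_sec}

\subsection{Definition of MultiVAW}

At time $t$, the algorithm solves a regularized least-squares problem in which the unknown response $y_t$ is replaced by zero:
\begin{equation}
    \tag{MultiVAW}
    \label{multivaw_eq}
    \theta_t=\argmin_{\theta\in\R^d}F_t(\theta),\qquad
    F_t(\theta)=\sum_{s=1}^{t-1}\norm{X_s\theta-y_s}_2^2+\norm{X_t\theta}_2^2+\norm{\theta}_{\Lambda_t}^2 .
\end{equation}
The function $F_t$ is a strictly convex quadratic, so $\theta_t$ is well defined, and the expansion of $F_t$ around $\theta_t$ has no linear term. Hence
\begin{equation}
    \label{symmetry_eq}
    F_t(\theta_t+h)=F_t(\theta_t-h)\qquad\text{for all }h\in\R^d .
\end{equation}
This is all that we will use about the iterates.

\subsection{Regret Bounds for MultiVAW}

The result we prove is Theorem 3.1 of \citet{hihat2024}.

\begin{theorem}
\label{main_theorem}
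Let $T\geq1$, and let $X_t\in\R^{n_t\times d}$ and $y_t\in\R^{n_t}$ be arbitrary for $t\in[T]$. If $0\prec\Lambda_1\preceq\dots\preceq\Lambda_T$, then the regret of \eqref{multivaw_eq} against any $\theta\in\R^d$ satisfies
\begin{equation*}
    R_T(\theta)\leq\norm{\theta}_{\Lambda_T}^2+\bar y^2\log\frac{\det A_T}{\det\Lambda_1}
    =\norm{\theta}_{\Lambda_T}^2+\bar y^2\sum_{i=1}^d\log\left(\frac{\lambda_i(A_T)}{\lambda_i(\Lambda_1)}\right),
\end{equation*}
with $A_T$ and $\bar y$ as in \eqref{gram_eq}.
\end{theorem}

The idea of the proof is the following. When $\bar y>0$, the theorem says exactly that the integral of
\begin{equation*}
    \theta\mapsto\exp\left(\frac{R_t(\theta)-\norm{\theta}_{\Lambda_t}^2}{2\bar y^2}\right)
\end{equation*}
is no larger at time $T$ than at time $0$, where $\Lambda_0=\Lambda_1$. If we center the integral at $\theta_t$, then by \eqref{symmetry_eq} the exponent is an even function plus a linear term carrying $y_t$. Reflection turns that term into a hyperbolic cosine, which is absorbed by the curvature that step $t$ adds. Thus the integral never increases. The full argument is in Appendix~\ref{main_proof_sec}.

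For ridge regularization, the logarithmic rate of \citet[Corollary 3.2]{hihat2024} follows as usual.

\begin{corollary}
\label{standard_cor}
In the setting of Theorem~\ref{main_theorem}, take $\Lambda_t=\lambda I_d$ with $\lambda>0$, and let $\bar X=\max_{t\in[T]}\norm{X_t}_F$. Then every $\theta\in\R^d$ satisfies
\begin{equation*}
    R_T(\theta)\leq\lambda\norm{\theta}_2^2+d\bar y^2\log\left(1+\frac{T\bar X^2}{d\lambda}\right).
\end{equation*}
\end{corollary}

\begin{remark}[Comparing the proofs]
The two stages of the algebraic route are replaced by one monotonicity statement. We need no closed form for $\theta_t$, no auxiliary iterates or conjugate functions, and neither \eqref{leverage_eq} nor any form of \eqref{hazan_eq}. Determinants appear only at the end, as the normalizing constants of two Gaussian integrals. In Vovk's route, the three steps recalled in Section~\ref{existing_sec} are replaced by the reflection $h\mapsto-h$. Mixability provides a good forecast for \emph{every} weighting of the competitors, which is much more than one needs when the weights are Gaussian. Finally, the generality of Theorem~\ref{main_theorem} costs almost nothing: vector responses require one use of the Cauchy--Schwarz inequality, and a growing regularization only lowers the integrand. We do not obtain the intermediate bound \eqref{leverage_eq}, which is not part of the theorem but can be sharper on given data.
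\end{remark}

\begin{remark}[On the origin of the ingredients]
The integral and its evaluation come from \citet{vovk2001}, and the splitting of the last loss into a quadratic and a linear part is the one used by \citet{orabona2015}. Averaging over a sign and applying $\cosh u\leq e^{u^2/2}$ is the classical argument behind the inequality of \citet{hoeffding1963} for random signs. Such exponential bounds are combined with Gaussian integration in the method of mixtures for self-normalized martingales \citep{pena2004,abbasi2011}, whose links with regret are discussed by \citet{chen2026}. There, the average is over random noise. Our contribution is to apply the sign average to the \emph{parameter}, around the iterate, which makes it work for deterministic data. We have not found this step in earlier analyses of VAW.
\end{remark}

\section{Application: Online Hierarchical Forecasting}
\label{ohf_sec}

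In online hierarchical forecasting with a fixed hierarchy, the learner observes $x_t\in\R^m$ and must predict in the image of a \emph{summing matrix} $S\in\R^{n\times d}$. The competitors are the maps $x\mapsto S\Theta x$ with $\Theta\in\R^{d\times m}$. This is the problem of Section~\ref{problem_sec} in dimension $dm$, with $X_t=x_t^\top\otimes S$ and $\theta=\vecto(\Theta)$.

The guarantees that \citet{hihat2024} give for this problem rely on the statement of Theorem~\ref{main_theorem} and not on its proof, so they carry over. One of them improves slightly if the bound is kept in determinant form.

\begin{corollary}
\label{ohf_cor}
Let $S$ be injective, $\lambda>0$ and $\bar x=\max_{t\in[T]}\norm{x_t}_2$. With $\Lambda_t=\lambda I_m\otimes(S^\top S)$, the regret of \eqref{multivaw_eq} against any $\Theta\in\R^{d\times m}$ is at most
\begin{equation*}
    \lambda\norm{S\Theta}_F^2+dm\bar y^2\log\left(1+\frac{T\bar x^2}{m\lambda}\right).
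\end{equation*}
\end{corollary}

This regularization gives the algorithm called MetaVAW in \citet[Proposition 4.3]{hihat2024}. Their Corollary 4.4 has an additional factor $\norm{S}_F^2/(d\lambda_d(S^\top S))\geq1$ inside the logarithm.

\section{Conclusion}

We have shown that the regret bound of \eqref{multivaw_eq} follows from the symmetry of a quadratic function about its minimizer, one scalar inequality and the Gaussian integral. The argument is the same for scalar and vector responses, and for fixed and growing regularization.

The symmetry \eqref{symmetry_eq} is lost when the iterates are constrained to a convex set, a case that the duality approach does handle \citep{foster2020}. Whether the reflection has a substitute in that setting is a question for future work.

\newpage
\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{main_theorem}}
\label{main_proof_sec}

Fix $\eta>0$ such that $2\eta\bar y^2\leq1$. Set $R_0=0$ and $A_0=\Lambda_0=\Lambda_1$, and define for $t=0,\dots,T$:
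\begin{equation*}
    G_t(\theta)=R_t(\theta)-\norm{\theta}_{\Lambda_t}^2
    \quad\text{and}\quad
    Z_t=\int e^{\eta G_t(\theta)}\dd\theta .
\end{equation*}

Let us show that $Z_t\leq Z_{t-1}$ for each $t\in[T]$. By \eqref{symmetry_eq}, the function
\begin{equation*}
    E(h)=\sum_{s=1}^{t-1}\norm{\hat y_s-y_s}_2^2+\norm{\hat y_t}_2^2-F_t(\theta_t+h)
\end{equation*}
is even. It is the value that $G_t(\theta_t+h)$ would take if $y_t$ were zero. Since $X_t(\theta_t+h)=\hat y_t+X_th$, expanding the squares of step $t$ gives
\begin{align*}
    G_t(\theta_t+h)&=E(h)+2y_t^\top X_th,\\
    G_{t-1}(\theta_t+h)&\geq E(h)+\norm{X_th}_2^2+2\hat y_t^\top X_th,
\end{align*}
where the second line drops the term $(\theta_t+h)^\top(\Lambda_t-\Lambda_{t-1})(\theta_t+h)\geq0$. Each right-hand side is an even function of $h$ plus a linear one. We multiply by $\eta$, exponentiate and integrate. An integral is unchanged when its integrand is averaged over $h$ and $-h$, so
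\begin{equation*}
    Z_t=\int e^{\eta E(h)}\cosh\big(2\eta\,y_t^\top X_th\big)\dd h
    \leq\int e^{\eta E(h)}\,e^{\eta\norm{X_th}_2^2}\cosh\big(2\eta\,\hat y_t^\top X_th\big)\dd h
    \leq Z_{t-1}.
\end{equation*}
The inequality between the two integrals holds pointwise. Indeed, the second hyperbolic cosine is at least $1$. For the first, we have $\cosh u\leq e^{u^2/2}$ (compare the power series, using $(2k)!\geq2^kk!$), and the Cauchy--Schwarz inequality gives $\frac12(2\eta\,y_t^\top X_th)^2\leq2\eta^2\bar y^2\norm{X_th}_2^2\leq\eta\norm{X_th}_2^2$.

It remains to evaluate $Z_T$ and $Z_0$. The function $G_t$ is quadratic with Hessian $-2A_t\prec0$, so $G_t(\theta)=\max G_t-\norm{\theta-\mu_t}_{A_t}^2$, where $\mu_t$ is its maximizer. The substitution $v=\sqrt{\eta}\,A_t^{1/2}(\theta-\mu_t)$ and the identity $\int e^{-\norm{v}_2^2}\dd v=\pi^{d/2}$ give
\begin{equation*}
    Z_t=\Big(\frac{\pi}{\eta}\Big)^{d/2}\,\frac{e^{\eta\max G_t}}{\sqrt{\det A_t}} .
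\end{equation*}
Since $\max G_0=0$ and $A_0=\Lambda_1$, the inequality $Z_T\leq Z_0$ reads
\begin{equation*}
    \max_{\theta\in\R^d}\Big(R_T(\theta)-\norm{\theta}_{\Lambda_T}^2\Big)\leq\frac1{2\eta}\log\frac{\det A_T}{\det\Lambda_1}.
\end{equation*}
We conclude by taking $\eta=1/(2\bar y^2)$, or by letting $\eta\to\infty$ if $\bar y=0$. The two forms of the bound agree because a determinant is the product of the eigenvalues. \qed

\subsection{Proof of Corollary \ref{standard_cor}}

The arithmetic-geometric mean inequality for the eigenvalues of $A_T$ gives
\begin{equation*}
    \frac{\det A_T}{\det\Lambda_1}\leq\left(\frac{\tr A_T}{d\lambda}\right)^{d}
    =\left(1+\frac{1}{d\lambda}\sum_{t=1}^T\norm{X_t}_F^2\right)^{d}
    \leq\left(1+\frac{T\bar X^2}{d\lambda}\right)^{d},
\end{equation*}
which we insert in Theorem~\ref{main_theorem}. \qed

\subsection{Proof of Corollary \ref{ohf_cor}}

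Since $S$ is injective, we have $\Lambda_t\succ0$. Let $B=I_m+\lambda^{-1}\sum_{t=1}^Tx_tx_t^\top$. From $X_t^\top X_t=(x_tx_t^\top)\otimes(S^\top S)$ we get $A_T=\lambda B\otimes(S^\top S)$. Recall that $\det(P\otimes Q)=(\det P)^d(\det Q)^m$ for $P\in\R^{m\times m}$ and $Q\in\R^{d\times d}$. The factors involving $S$ therefore cancel, and the arithmetic-geometric mean inequality gives
\begin{equation*}
    \frac{\det A_T}{\det\Lambda_1}=(\det B)^d\leq\left(\frac{\tr B}{m}\right)^{dm}\leq\left(1+\frac{T\bar x^2}{m\lambda}\right)^{dm}.
\end{equation*}
As $\norm{\vecto(\Theta)}_{\Lambda_T}^2=\lambda\norm{S\Theta}_F^2$, Theorem~\ref{main_theorem} yields the claim. \qed

\end{document}
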